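# A Sharp Condition on Barrier Gains for the Convergence of CLF-CBF Optimization Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained optimization problem can be solved by steering its decision variable with a quadratic program built from a Control Lyapunov Function (CLF) and Control Barrier Functions (CBFs). Every class-$\mathcal K$ barrier gain $\alpha$ keeps this flow feasible. We ask which gains also make it converge to a point. For convex programs the answer is an exact test: convergence is guaranteed if and only if $\int_0^1 s^2/\alpha(s)\,ds<\infty$. In particular, the cubic gain fails on a $C^\infty$ convex program with one linear constraint, from every strictly feasible initial condition. For nonconvex programs we prove finite length whenever the data and the gains are definable in an o-minimal structure, however flat the gains are. If the gains are only bounded below by a power, the critical exponent is two. As an application, capacitated facility location can be annealed to zero temperature in a single convergent run.

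## I. Introduction

In capacitated resource allocation it is useful to have an algorithm whose intermediate states are all feasible. Bayati, Tiwari and Salapaka [1] obtain one for the *Facility Location Problem (FLP)* by treating the objective as a CLF and each inequality constraint $h_j\ge0$ as a CBF, following [2]. A quadratic program (QP) selects a velocity that lowers the objective subject to $\dot h_j\ge-\alpha_j(h_j)$. Their implementation uses linear gains $\alpha_j$, but their main theorem allows arbitrary extended class-$\mathcal K_\infty$ functions. Nonlinear gains do occur in CBF design: the multi-robot controller of [3] uses a cubic one.

Theorem 1 of [1] asserts convergence to a Karush-Kuhn-Tucker (KKT) point. Its proof uses LaSalle's principle, which gives convergence to the *set* of KKT points. When these points are not isolated, the cost could settle while the allocation keeps moving. This raises the question of whether the gain alone can decide if the allocation has a limit.

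The closest earlier result is due to Allibhoy and Cortés [4]. They use the Kurdyka-Łojasiewicz inequality to prove pointwise convergence of the Safe Gradient Flow, which has a linear gain. Recent variants treat a unique optimizer [5], or establish local convergence together with attraction to the KKT set [6]. To our knowledge, the dependence of pointwise convergence on the shape of the gain has not been studied.

Without constraints, bounded gradient trajectories converge if the objective is convex [7] or definable [8]. The definable theory now covers sweeping processes [9] and non-oscillation [10]. A saturated barrier, however, acts as a slow clock that forces the other variables. For $\alpha(s)=s^3$ this forcing can be of order $t^{-1/2}$, while perturbation results such as [11] require an integrable rate. Moreover, the clock is state dependent, since barriers can be saturated and released repeatedly.

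This article answers the question for both classes of programs. Table I summarizes the results. They show that, for general gains, the conclusion of [1] must be read as convergence to a set.

| Programs | Gains | Convergence is guaranteed |
|---|---|---|
| convex | any class-$\mathcal K$ function $\alpha$ | if and only if $\int_0^1 s^2/\alpha(s)\,ds<\infty$ |
| definable | definable | always |
| definable | all gains with a bound $\alpha(s)\ge cs^m$ | if and only if $m<2$ |

*Table I. Convergence of all trajectories to a point.*

Several ingredients are borrowed. The convex proof ends with Opial's distance argument [12]. The convex counterexample uses the selection effect of a slowly vanishing force [13] together with nested convex sets, in the spirit of [14]; see [15] for nonconvergence of Nesterov's flow. Testing an inequality along a worst-case definable curve is the method of [8], [9].

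## II. Problem formulation

Consider the program

$$\min_{z\in\mathbb R^b} f(z)\quad\text{s.t.}\quad g_i(z)=0,\quad h_j(z)\ge0, \tag{1}$$

with finitely many constraints, feasible set $\mathcal X$, and $f\ge0$ on $\mathcal X$. Fix $q>0$ and class-$\mathcal K$ functions $\gamma,\alpha_j$, that is, continuous strictly increasing functions on $[0,\infty)$ that vanish at $0$. The feedback $u^*(z)$ of [1] solves

$$\min_{u,\delta}\ \|u\|^2+q\delta^2\quad\text{s.t.}\quad
\begin{cases}\langle\nabla f,u\rangle\le-\gamma(f)+\delta,\\ \langle\nabla h_j,u\rangle\ge-\alpha_j(h_j),\\ \langle\nabla g_i,u\rangle=0.\end{cases} \tag{2}$$

**Definition 1.** A *trajectory* is a $C^1$ curve $z:[0,\infty)\to\mathcal X$ with $\dot z=u^*(z)$.

Our convergence results hold for every trajectory, so uniqueness is not needed. If the $g_i$ are affine, then $u^*$ is continuous wherever all $h_j>0$, because (2) is strictly feasible there. Peano's theorem then supplies local solutions. We use the two assumptions of [1].

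**Assumption 1.** The functions $f,g_i,h_j$ have locally Lipschitz gradients. At each point of $\mathcal X$, the gradients of the $g_i$ and of the active $h_j$ are linearly independent.

**Assumption 2.** Either $\mathcal X$ is bounded or $f$ is coercive on $\mathcal X$.

**Lemma 1.** *Let $u=u^*(z)$ and $D=-\langle\nabla f,u\rangle$.*

1. *If $f(z)=0$, then $u=0$. Otherwise there are $\lambda>0$, $\mu_j\ge0$ and $\nu_i$ such that*

$$u=-\lambda\Big(\nabla f-\sum_j\mu_j\nabla h_j-\sum_i\nu_i\nabla g_i\Big),\qquad \lambda=q(\gamma(f)-D), \tag{3}$$

$$\mu_j\big(\langle\nabla h_j,u\rangle+\alpha_j(h_j)\big)=0, \tag{4}$$

$$D=\|u\|^2/\lambda+\sum_j\mu_j\alpha_j(h_j), \tag{5}$$

$$\|u\|\le\lambda\|\nabla f\|,\qquad \frac{q\gamma(f)}{1+q\|\nabla f\|^2}\le\lambda\le q\gamma(f). \tag{6}$$

2. *Under Assumptions 1 and 2, a trajectory stays in the compact set $\Omega=\{z\in\mathcal X:f(z)\le f(z(0))\}$. For some $\varepsilon>0$, the gradients of the $g_i$ and of those $h_j$ with $h_j\le\varepsilon$ are uniformly linearly independent on $\Omega$. The multipliers $\mu,\nu$ are bounded, and some cluster point of the trajectory is a KKT point.*

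The proof is in Appendix A. By (5), $f$ is nonincreasing along trajectories.

## III. An exact criterion for convex programs

We call (1) *convex* if $f$ is convex, the $h_j$ are concave and the $g_i$ are affine. Our main result concerns the condition

$$\int_0^1\frac{s^2}{\alpha(s)}\,ds<\infty. \tag{7}$$

**Theorem 1.**

1. *Suppose that (1) is convex, that Assumptions 1 and 2 hold, and that every $\alpha_j$ satisfies (7). Then every trajectory converges to a minimizer.*
2. *Suppose that a class-$\mathcal K$ function $\alpha$ violates (7). Then there is a $C^\infty$ convex function $f(x,y,s)$ on $\mathbb R^3$, positive and coercive on $\{s\ge0\}$, with the following property. For the single constraint $s\ge0$ with gain $\alpha$, and for every $q$ and $\gamma$, no trajectory with $s(0)>0$ converges.*

The integral has a simple meaning. At distance $s$ from the solution set, convexity limits the force along that set to order $s^2$. A saturated barrier spends time $ds/\alpha(s)$ at that distance, so (7) measures the total drift. The difficulty in Part 1 comes from constraints whose optimal multiplier is zero, since the objective gap does not control them. We handle them with a second Lyapunov function, denoted $r$ below.

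*Proof of Theorem 1.*

### Part 1

We work in the affine subspace $\{g=0\}$, so there are no equality constraints. By Lemma 1, some cluster point $z^*$ is a KKT point, hence a minimizer. Let $\mu^*$ be its multiplier, and put

$$E=f(z)-f(z^*),\qquad V=\tfrac12\|z-z^*\|^2.$$

Then $E$ decreases to $0$. If it reaches $0$, the trajectory stops, so assume $E>0$. We will show that $V$ converges. Its limit must then be $0$.

Change time by $d\tau=\lambda\,dt$, and let a prime denote $d/d\tau$. Put $v=z'$, $d=-E'$ and $\alpha=\min_j\alpha_j/(q\gamma(f(z(0))))$. This $\alpha$ satisfies (7). By Lemma 1, $v$ and $\mu$ are bounded, and

$$v=-\nabla f+\sum_j\mu_j\nabla h_j,\qquad d=\|v\|^2+\sum_j\mu_j|h_j'|,\qquad \mu_j>0\ \Rightarrow\ h_j'\le-\alpha(h_j). \tag{8}$$

For fixed $\mu$, the function $f-\sum\mu_jh_j$ is convex and has gradient $-v$ at $z$. Comparing its values at $z$ and $z^*$ gives

$$V'\le-E+\sum_j\mu_jh_j. \tag{9}$$

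Let $H>0$ bound all $h_j$ on $\Omega$, and define $A(s)=2\int_{\min(s/2,H)}^H d\sigma/\alpha(\sigma)$. Monotonicity of $\alpha$ and Fubini's theorem give

$$h\le A(s)\alpha(h)\quad(0<s\le h\le H),\qquad \int_0^\infty sA(s)\,ds=4\int_0^H\frac{\sigma^2\,d\sigma}{\alpha(\sigma)}<\infty. \tag{10}$$

Below, $C$ denotes constants independent of $\tau$.

*Step 1: $E^2$ is integrable.* Choose $c>0$ such that $c\sum\mu_j\le1/2$ at all times. Splitting the indices according to whether $h_j\le cE$, we get $\sum\mu_jh_j\le E/2+A(cE)d$. Since $|V'|\le C\sqrt d$, inequality (9) yields $E\le C\sqrt d+2A(cE)d$. Hence

$$E^2\le\big(C+4EA(cE)\big)d.$$

The right side is integrable in $\tau$ by (10), because $d=-E'$.

*Step 2: the Lagrangian gap.* Let $J=\{j:\mu_j^*>0\}$ and $B=f-f(z^*)-\sum\mu_j^*h_j$. This convex function and its gradient vanish at $z^*$, so $B\ge0$ everywhere. Its gradient is locally Lipschitz. Thus, on $\Omega$,

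$$\|\nabla B\|\le C\sqrt B,\qquad B\le E,\qquad h_j\le CE\quad(j\in J). \tag{11}$$

Fix a large constant $K$, and call a time *regular* if $\|v\|>Kd$. At such a time $\|v\|<1/K$, since $d\ge\|v\|^2$. By (8), every $j$ with $\mu_j>0$ then has $\alpha(h_j)\le C/K$.

Discard an initial time interval, so that $E$ is small. For large $K$, all indices in $I=J\cup\{j:\mu_j>0\}$ satisfy $h_j\le\varepsilon$ at regular times, and their gradients are uniformly independent. From

$$v+\nabla B=\sum_{j\in I}(\mu_j-\mu_j^*)\nabla h_j \tag{12}$$

we obtain $\|\mu-\mu^*\|\le C(\|v\|+\sqrt B)$. For large $K$ and small $E$, it follows that $\mu_j\ge\mu_j^*/2$ on $J$. By (8), $|h_j'|\le Cd$ on $J$.

Choose a vector $w$ with $\|w\|\le Cd$ such that $\langle\nabla h_j,w\rangle$ equals $h_j'$ on $J$ and $0$ on $I\setminus J$. The constants so far do not depend on $K$, so we may also assume $\|w\|\le\|v\|/2$. Pairing (12) with $v-w$ gives

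$$\langle\nabla B,v-w\rangle\le-\tfrac12\|v\|^2-Q,\qquad Q:=\sum_{j\notin J}\mu_j\alpha(h_j).$$

With (11), this shows that $\|v\|\le C\sqrt B$. At regular times we therefore have

$$\|\mu-\mu^*\|\le C\sqrt B,\qquad B'\le C\sqrt B\,d-Q. \tag{13}$$

At all other times set $Q=0$. There $\|v\|\le Kd$, so $V'\le Cd$, and the second inequality in (13) still holds with a larger constant.

*Step 3: a second Lyapunov function.* Put $r=\sqrt{B+E^2}+K_1E$. For large $K_1$, (13) gives at all times

$$r'\le\frac{C\sqrt B\,d-Q}{2\sqrt{B+E^2}}-K_1d\le-\frac{Q}{2r}. \tag{14}$$

Inequality (9) can be written as $V'\le-B+\sum(\mu_j-\mu_j^*)h_j$. At a regular time, split the indices outside $J$ according to whether $h_j\le\eta r$, where $\eta>0$. By (10), (11) and (13),

$$V'\le-B+C\sqrt B\,(E+\eta r)+A(\eta r)Q.$$

Since $r\le\sqrt B+(1+K_1)E$, the first two terms add up to at most $CE^2$ once $\eta$ is small. Using (14), we conclude that at all times

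$$V'\le Cd+CE^2+2rA(\eta r)(-r').$$

Each term on the right is nonnegative. Each is integrable, by Step 1 and (10). Hence $V$ converges. ∎

### Part 2

For $k\ge1$ define the nested trapezoids

$$R_k=\{(x,y):|x|\le1,\ 1\le y\le2+4^{-k}(2+(-1)^kx)\}.$$

Their intersection is $[-1,1]\times[1,2]$. The unique highest point of $R_k$ is $P_k=((-1)^k,y_k)$, where $y_k=2+3\cdot4^{-k}$.

Fix a smooth convex function $\psi$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Let $W_k$ be the sum of $\psi(\ell)$ over the four affine inequalities $\ell\le0$ that define $R_k$. Then $W_k$ is smooth, convex and nonnegative, with zero set $R_k$. Its derivatives of each order are locally bounded, uniformly in $k$.

Let $\Pi=[-2,2]\times[1/2,3]$, and let $C_0$ bound all $W_k$ on $\Pi$. By compactness, there is $\kappa_k\in(0,1]$ such that every $\xi=(x,y)\in\Pi$ satisfies

$$\|\xi-P_k\|\ge\tfrac12\quad\Longrightarrow\quad W_k(\xi)\ge\kappa_k\ \text{ or }\ y\le y_k-\kappa_k. \tag{15}$$

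Set $\epsilon_1=1$. Given $\epsilon_k$, choose in turn $s_k^+\in(0,1/k]$, $s_k^-\in(0,s_k^+)$ and $\epsilon_{k+1}\in(0,\epsilon_k/2]$ such that

$$4(s_k^+)^2\le\epsilon_k\kappa_k,\qquad \kappa_k\int_{s_k^-}^{s_k^+}\frac{s^2\,ds}{\alpha(s)}\ge k,\qquad 2C_0\epsilon_{k+1}\le\frac{\kappa_k(s_k^-)^2}{40}. \tag{16}$$

The middle choice is possible because (7) fails. The function $W=\sum\epsilon_kW_k$ is smooth, convex and coercive.

Let $n$ be the convolution of $|\cdot|$ with a smooth even probability density supported in $\{1/4\le|\sigma|\le1/2\}$. It is smooth, even, convex and constant near $0$. Also $n(\sigma)\ge|\sigma|$, with equality for $|\sigma|\ge1/2$. Define

$$f(x,y,s)=1+s+n\big(\sqrt{y^2+s^2}\big)-y+W(x,y).$$

This function is smooth and convex, and $f\ge1+s+W$. Its minimizers on $\{s\ge0\}$ form the set $[-1,1]\times[1,2]\times\{0\}$.

A solution with $s(0)>0$ is bounded. It keeps $s>0$, because $\dot s\ge-\alpha(s)$ and $\int_0^1 ds/\alpha(s)=\infty$, and so it exists for all time. By Lemma 1 it approaches the set of minimizers, and $\lambda\ge\lambda_0>0$ along it. Eventually $\xi\in\Pi$, $s\le1$ and $\alpha(s)<\lambda_0\le\lambda\partial_sf$. From then on, (3) and (4) give

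$$\dot s=-\alpha(s),\qquad \dot\xi=\lambda\big(-\nabla W(\xi)+(0,\omega)\big),\qquad \omega=1-\frac{y}{\sqrt{y^2+s^2}}\in\Big[\frac{s^2}{20},\,2s^2\Big].$$

For large $k$, consider the time interval on which $s$ falls from $s_k^+$ to $s_k^-$. Since $P_k\in R_l$ for $l\le k$, (16) gives $W(P_k)\le\kappa_k\omega/2$ and $\epsilon_k\kappa_k\ge2\omega$ on this interval. Suppose that $\|\xi-P_k\|\ge1/2$ throughout. In either case of (15), convexity of $W$ yields

$$\frac{d}{dt}\,\frac{\|\xi-P_k\|^2}{2}\le\lambda\big(W(P_k)-W(\xi)+\omega(y-y_k)\big)\le-\frac{\lambda\kappa_k\omega}{2}\le-\frac{\lambda_0\kappa_ks^2}{40}.$$

By (16), the total decrease is at least $\lambda_0k/40$. For large $k$ this is impossible, since $\Pi$ is bounded. Thus $\xi$ comes within $1/2$ of $P_k$ for every large $k$. Both $x>1/2$ and $x<-1/2$ therefore occur at arbitrarily late times. ∎

**Remark 1.** For $\alpha(s)=s^m$, condition (7) means $m<3$. For a gain equal to $s^3\log^a(1/s)$ near $0$, it means $a>1$. Part 1 requires neither strict complementarity nor a growth condition on $f$ near its minimizers.

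## IV. An o-minimal viewpoint on nonconvex programs

Without convexity, smoothness does not ensure convergence even of ordinary gradient flows. We therefore turn to definable data, first for general programs and then for the FLP.

### A. Definable programs

*Definable* means definable in one fixed o-minimal structure on the real field [16]. Polynomials, real powers, $\exp$, $\log$ and analytic functions restricted to compact boxes all belong to one such structure. Only bounded sets of $z$ matter below, so analytic data are allowed.

**Theorem 2.**

1. *Let Assumptions 1 and 2 hold, and let $f,g_i,h_j,\gamma$ be definable. Suppose that each $\alpha_j$ either is definable or satisfies $\alpha_j(s)\ge cs^m$ near $0$, for some $c>0$ and $0<m<2$. Then every trajectory has finite length and converges to a KKT point.*
2. *There is a bilinear program on a box in $\mathbb R^3$, with $C^1$ gains satisfying $\alpha_j(s)\ge s^2/3$ on $[0,1]$, that has a nonconvergent trajectory.*

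The idea of Part 1 is that a barrier limits how close to the boundary the state can be at time $t$. A definable curve that respects this limit cannot lower the objective appreciably faster than the feedback does. The next lemma, proved in Appendix B, turns such a comparison into a length bound.

**Definition 2.** A function of $t$ is *small* if, for large $t$, it is positive, definable and integrable on a half-line.

Statements about definable functions of $t$ are meant for large $t$. Such functions are eventually $C^1$ and monotone, and any two are eventually comparable. In particular, the derivative of a bounded one is dominated by a small function. We may also assume that antiderivatives of continuous definable functions are definable (Appendix B).

**Lemma 2.** *Let $X$ be a definable set of triples $(t,r,w)$ on which $r$ is bounded. Suppose that every definable curve $(t,r(t),w(t))\in X$, defined for all large $t$, satisfies $w\le\dot r+\rho^2$ for some small $\rho$, which may depend on the curve. If $G$ is $C^1$, $v\ge0$ is continuous, and $(t,G,\dot G+v^2)\in X$ for all large $t$, then $\int^\infty v\,dt<\infty$.*

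To cover annealing, we allow the objective to depend on time. In that case (2) is formed from $f(\cdot,t)$ and its gradient in $z$.

**Proposition 1.** *Let $U$ be open and definable, and let $f(z,t)$ be definable and $C^1$ on $U\times[0,\infty)$, with $f\ge0$ and $\partial_tf\le0$ at feasible points. Let $g_i,h_j$ be definable and $C^1$, and let $\gamma$ be definable. A bounded trajectory in $U$ has finite length if each $j$ satisfies one of the following:*

- *(a) $\alpha_j$ is definable;*
- *(b) $\alpha_j(s)\ge cs^m$ near $0$ with $c>0$ and $0<m<2$, and $\mu_j$ is bounded along the trajectory.*

*Proof.* If $f$ reaches $0$, the trajectory stops, so assume $f>0$ along it. Put $\underline\alpha_j=\alpha_j$ in case (a). In case (b) put $\underline\alpha_j(s)=cs^m$, decreasing $c$ so that $\underline\alpha_j\le\alpha_j$ on the range of $h_j(z(t))$.

In case (a), let $S_j(s)=\int_s^1d\sigma/\alpha_j(\sigma)$. For some $C$ and all large $t$, the trajectory satisfies

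$$h_j=0\quad\text{or}\quad S_j(h_j)\le t+C. \tag{17}$$

This is clear if $S_j(0^+)<\infty$. Otherwise it follows from $\frac{d}{dt}S_j(h_j)\le1$, which also shows that $h_j$ stays positive once it is positive.

Let $Z$ consist of all tuples $(t,z,u,\lambda,\mu,\nu)$ with the following properties, where $D=-\langle\nabla f,u\rangle$:

- $z\in U$ is feasible and lies in a fixed ball containing the trajectory, and $0<f(z,t)\le f(z(0),0)$;
- $\lambda>0$, $\mu\ge0$, (3) holds, and $D\ge\|u\|^2/\lambda+\sum\mu_j\underline\alpha_j(h_j)$;
- (17) holds in case (a), and $\mu_j\le C$ in case (b).

The set $Z$ is definable and, for large $C$, eventually contains the tuples of the trajectory. Put $\Gamma(s)=\int_0^s\gamma$, and let $X$ be the image of $Z$ under the map to $(t,r,w)$ given by

$$r=\Gamma(f),\qquad w=\gamma(f)(\partial_tf-D)+\frac{\|u\|^2}{2q}.$$

We apply Lemma 2 with $G=\Gamma(f(z(t),t))$ and $v=\|\dot z\|/\sqrt{2q}$. It remains to check the hypothesis on definable curves.

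By definable choice, a definable curve in $X$ lifts to one in $Z$. Let $\zeta(t)$ be its $z$-component. Write $\ell=f(\zeta,t)$, $\gamma=\gamma(\ell)$ and $h_j=h_j(\zeta)$. Since $\lambda\le q\gamma$, we have

$$\frac{\|u\|^2}{2q}\le\frac{\gamma\|u\|^2}{2\lambda}\le\frac{\gamma D}{2},\qquad\text{so}\qquad w-\dot r\le\gamma\Big(|\dot\ell|-\frac D2\Big).$$

If $D\ge2|\dot\ell|$ or $\gamma\le4|\dot\ell|$, then $w-\dot r\le4\dot\ell^2$, which suffices. Assume therefore that $D<2|\dot\ell|<\gamma/2$. Then $\lambda\ge q\gamma/2$ by (3). The chain rule and (3) give $\dot\ell=\partial_tf-\langle u,\dot\zeta\rangle/\lambda+\sum\mu_j\dot h_j$. Hence

$$w-\dot r\le\frac\gamma\lambda\Big(\langle u,\dot\zeta\rangle-\frac{\|u\|^2}{2}\Big)+\gamma\sum_je_j\le\frac{\|\dot\zeta\|^2}{q}+\gamma\sum_je_j,$$

where $e_j=\mu_j(-\dot h_j-\underline\alpha_j(h_j))$. Since $\zeta$ and $\gamma$ are bounded, it suffices to show that $\sqrt{e_j}$ is integrable whenever $e_j>0$. In that event $h_j>0$ and $-\dot h_j>\underline\alpha_j(h_j)$.

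In case (a), the function $\vartheta=S_j(h_j)-t$ is increasing, and it is bounded above by (17). Thus $\dot\vartheta$ is small, and

$$e_j=\mu_j\alpha_j(h_j)\dot\vartheta\le D\dot\vartheta\le2|\dot\ell|\dot\vartheta\le(|\dot\ell|+\dot\vartheta)^2.$$

In case (b), $\sqrt{e_j}\le\sqrt{C|\dot h_j|}\le\sqrt{C/c}\,|\dot h_j|\,h_j^{-m/2}$. This is integrable because $h_j$ is monotone and $m<2$. ∎

*Proof of Theorem 2.*

*Part 1.* By Lemma 1, the trajectory and its multipliers are bounded, and some cluster point is a KKT point. Proposition 1 gives finite length, hence convergence to that point. ∎

*Part 2.* On the box $|x|\le1$, $0\le s_1,s_2\le1$, take

$$f=1+(2+x)s_1+(2-x)s_2,\qquad q=1,\qquad\gamma(s)=s.$$

Write $L=\log t$, and set $s_1(t)=1/t$ and $s_2(t)=(1+\frac14\cos L)/t$ for $t>0$. Then

$$-\dot s_2=\frac{1+\frac14\cos L+\frac14\sin L}{t^2}>0,\qquad \ddot s_2=\frac{2+\frac14\cos L+\frac34\sin L}{t^3}>0.$$

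So $\alpha_2(s_2(t)):=-\dot s_2(t)$ defines a $C^1$ class-$\mathcal K_\infty$ function with $s^2/3\le\alpha_2(s)\le3s^2$. Use $\alpha_1(s)=s^2$ for $s_1\ge0$, use $\alpha_2$ for $s_2\ge0$, and use the gain $s$ for the four other constraints. For $t\ge t_0$ define $x$ by $x(t_0)=\frac14\sin\log t_0$ and

$$\dot x=\lambda(s_2-s_1),\qquad \lambda=\frac{f-(2+x)\alpha_1(s_1)-(2-x)\alpha_2(s_2)}{1+(s_1-s_2)^2}.$$

As long as $|x|\le1$, we have $\lambda=1+O(1/t)$, and so $x(t)=\frac14\sin\log t+O(1/t_0)$. For large $t_0$, the function $x$ thus stays in $[-1/2,1/2]$ and has no limit.

The curve satisfies (3) and (4) with $\mu_1=2+x-\alpha_1(s_1)/\lambda>0$ and $\mu_2=2-x-\alpha_2(s_2)/\lambda>0$. The four other barrier inequalities hold strictly and have zero multipliers. With $\delta=\lambda$, these are the optimality conditions of the convex QP (2). After a time shift, the curve is therefore a trajectory. ∎

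**Remark 2.** For $\alpha(s)=s^3$, Theorem 2 shows that the smooth objective in Theorem 1 cannot be replaced by an analytic one. Part 2 shows that multiplying a quadratic gain by a factor between $1/3$ and $3$ can destroy convergence.

### B. Application to capacitated facility location

In the relaxed FLP of [1], demand points $x_i$ have weights $p_i>0$ that sum to one. The variables are facility locations $y=(y_j)_{j=1}^M$ and associations $\mathbf p=(p_{j|i})$, subject to

$$\sum_jp_{j|i}=1,\qquad p_{j|i}(1-p_{j|i})\ge0,\qquad L_j\le\sum_ip_ip_{j|i}c_{ij}\le C_j. \tag{18}$$

The shifted free energy is

$$\tilde{\mathcal F}^\beta=\sum_{i,j}p_ip_{j|i}\|x_i-y_j\|^2+\frac1\beta\sum_{i,j}p_ip_{j|i}\log(Mp_{j|i}),$$

and $\tilde{\mathcal F}^\infty$ denotes its first term. The algorithm of [1] runs the flow to stationarity at each value of $\beta$. We can instead raise $\beta$ during one run, for example by $\beta(t)=\beta_0e^{t}$ or $\beta(t)=\log(2+t)$.

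**Corollary 1.** *Let $\beta(t)>0$ be definable, $C^1$ and nondecreasing, with limit $\bar\beta\le\infty$. Let $\gamma$ and the gains be definable and locally Lipschitz. Start the flow of $f=\tilde{\mathcal F}^{\beta(t)}$ at a feasible point where all inequalities in (18) are strict. Then every maximal solution exists for all time and has finite length. At its limit $(\bar{\mathbf p},\bar y)$, the associations $\bar{\mathbf p}$ minimize $\tilde{\mathcal F}^{\bar\beta}(\cdot,\bar y)$ subject to (18), and $\sum_ip_i\bar p_{j|i}(\bar y_j-x_i)=0$ for every $j$.*

*Proof.* Write the inequalities in (18) as $h_l\ge0$, with $h_l$ concave. Since the gains are locally Lipschitz, $h_l(t)\ge h_l(0)e^{-Ct}$. By (3), $\dot y_j=-2\lambda\sum_ip_ip_{j|i}(y_j-x_i)$, so $y_j$ stays in any ball containing $y_j(0)$ and all $x_i$. Solutions are therefore global and bounded, and they stay in $U=\{p_{j|i}>0\text{ for all }i,j\}$. The entropy term is nonnegative at feasible points, so $\partial_tf\le0$. Proposition 1 gives finite length.

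If $f\to0$, the limit is a global minimizer and both claims follow. Otherwise, since $\int D\,dt<\infty$, choose $t_n\to\infty$ with $D\to0$. By (3) and (5), along this sequence $\lambda$ has a positive limit and $u\to0$. The formula for $\dot y_j$ gives the centroid condition.

Let $\mathbf p'$ be strictly feasible. Convexity of $f-\sum\mu_lh_l$ in $\mathbf p$ gives

$$f(\mathbf p',y,t)-f(\mathbf p,y,t)\ge-\frac{C\|u\|}{\lambda}+\sum_l\mu_l\big(h_l(\mathbf p')-h_l(\mathbf p)\big).$$

A summand can be negative only if $h_l(\mathbf p)>h_l(\mathbf p')$, and then $\mu_l\le D/\alpha_l(h_l(\mathbf p'))$ by (5). The right side thus has a nonnegative lower limit along $t_n$. Strictly feasible points are dense in the polytope (18), so $\bar{\mathbf p}$ is optimal for $\bar y$. ∎

**Remark 3.** Corollary 1 places no restriction on the cooling rate. It needs neither $L_j>0$ nor linear independence of the active constraints at the limit. Linear independence fails, for example, when $c_{ij}\equiv1$ and every facility ends at a capacity bound.

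## V. Conclusion and future work

We determined how the barrier gains affect convergence of the CLF-CBF flow. For convex programs, the integral condition (7) is necessary and sufficient, and the cubic gain is the first power that fails. For definable programs every definable gain is admissible, while gains constrained only by a lower bound have critical exponent two. The definable result also covers continuous annealing of the capacitated FLP.

Two questions remain open. For definable programs with arbitrary gains, we found the critical exponent but not an exact integral test. For convex programs, our proof uses linear independence of the active gradients, and we do not know whether Slater's condition suffices.

## VI. Appendix

### A. Proof of Lemma 1

*Part 1.* If $f=0$, then $(u,\delta)=(0,0)$ is optimal. Let $f>0$. The constraints of (2) are affine in $(u,\delta)$, so multipliers exist. Thus

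$$u=-\lambda\nabla f+\sum_j\hat\mu_j\nabla h_j+\sum_i\hat\nu_i\nabla g_i,\qquad \lambda=q\delta\ge0,\qquad \hat\mu_j\ge0.$$

Pairing with $u$ and using complementarity gives $\|u\|^2=\lambda D-\sum\hat\mu_j\alpha_j(h_j)$. If $\lambda=0$, then $u=0$ and $\delta=0$, which violates the CLF constraint. Hence $\lambda>0$, and that constraint is tight. Dividing $\hat\mu$ and $\hat\nu$ by $\lambda$ gives (3)–(5).

By (5), $\|u\|^2\le\lambda D\le\lambda\|\nabla f\|\|u\|$. So $\|u\|\le\lambda\|\nabla f\|$ and $0\le D\le\lambda\|\nabla f\|^2$. Together with (3), this gives (6).

*Part 2.* The set $\Omega$ is compact by Assumption 2, and it contains the trajectory because $D\ge0$. If no suitable $\varepsilon$ existed, a convergent subsequence would produce a point violating Assumption 1. When $h_j>\varepsilon$, (3) and (5) give $\mu_j\le\gamma(f)/\alpha_j(\varepsilon)$. The remaining multipliers are bounded by (3), (6) and uniform independence.

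If $f\to0$, every cluster point is a global minimizer, hence a KKT point. Otherwise $\lambda$ is bounded away from zero. Since $\int D\,dt<\infty$, there are times $t_n\to\infty$ along which $D\to0$ and $(z,\mu,\nu)$ converges. By (5), $u/\lambda\to0$ and $\mu_j\alpha_j(h_j)\to0$. Passing to the limit in (3) gives the KKT conditions. ∎

### B. Proof of Lemma 2

We use monotonicity, definable choice and $C^2$ cell decomposition [16]. We also use Speissegger's theorem [17] that the Pfaffian closure of an o-minimal structure is o-minimal. Replacing our structure by this closure, we have the following two properties.

- Antiderivatives of continuous definable functions are definable.
- Let $\phi$ be definable and $C^1$ on a band $\{t>T,\ b^-(t)<c<b^+(t)\}$ whose edges are infinite or definable and $C^2$. A solution of $\dot c=\phi(t,c)$ on $(T,\infty)$ with graph in the band is definable, since its graph is a Rolle leaf.

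The plan is to trap $G$ between two solutions of a scalar differential equation whose difference is integrable.

*Step 1: a comparison equation.* Define

$$\phi(t,c)=\sup\{w-|c-r|:(t,r,w)\in X\}.$$

This is finite for large $t$. Otherwise $X$ would contain a definable curve with $w\ge1$, whereas $\dot r+\rho^2\to0$. The function $\phi$ is definable and 1-Lipschitz in $c$, and

$$\dot G+v^2\le\phi(t,G). \tag{19}$$

We claim that every bounded definable function $c(t)$ satisfies

$$\phi(t,c)\le\dot c+\rho^2\quad\text{for some small }\rho. \tag{20}$$

Choose a definable curve in $X$ that attains the supremum within $t^{-4}$, and put $e=r-c$. Then $\phi(t,c)-\dot c\le(w-\dot r)+(\dot e-|e|)+t^{-4}$. The first term is controlled by hypothesis. If the second is positive, then $e$ is eventually nonzero and $\sqrt{\dot e}\le\dot e/\sqrt{|e|}$, which is integrable. This proves (20).

For bounded definable functions $c^-<c^+$ with gap $\Delta=c^+-c^-$, put

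$$\Phi(t,a)=\frac{\phi(t,c^-+a\Delta)-\dot c^--a\dot\Delta}{\Delta}.$$

In the coordinate $a=(c-c^-)/\Delta$, the equation $\dot c=\phi$ reads $\dot a=\Phi$. By (20), every bounded definable $a(t)$ satisfies

$$\Phi(t,a)\le\dot a+\rho^2/\Delta \tag{21}$$

for some small $\rho$. Apply this to a definable maximizer of $\Phi(t,\cdot)$ on $[0,1]$, and enlarge $\rho$ to dominate $\dot a$. We obtain

$$\max_{0\le a\le1}\Phi(t,a)\le\rho+\rho^2/\Delta. \tag{22}$$

If $\Delta$ is not integrable, then $\rho\le\Delta$ eventually, and the right side is at most $2\rho$.

*Step 2: bounded solutions.* By cell decomposition, finitely many definable $C^2$ graphs $b_i$ cut a half-plane $\{t>T\}$ into open bands. On each band, $\phi$ is $C^2$ and is convex or concave in $c$. With the Lipschitz bound, this shows that $\phi$ is continuous on the half-plane.

Increase $T$ so that each $\phi(t,b_i)-\dot b_i$ has constant sign or vanishes identically. A solution of $\dot c=\phi$ then coincides with $b_i$ or meets it at most once. Hence every solution is one of the $b_i$ or eventually stays in one band. In both cases it is eventually definable.

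We claim that there is no infinite family of bounded solutions whose pairwise differences are all nonintegrable. Otherwise three of them, $c_1<c_2<c_3$, eventually lie in one band. Form $\Phi$ from the adjacent pair with the smaller gap $\Delta$. Then $\Phi(t,0)=\Phi(t,1)=0$.

In the concave case, $\Phi\ge0$ on $[0,1]$. In the convex case, $\Phi\ge0$ on $[1,2]$ or on $[-1,0]$, whichever lies toward the third solution. So $\Phi\ge0$ on some interval $[a_0,a_0+1]$. Put $\Theta=1+\int_{T_0}^t\Delta$, with $T_0$ large, and apply (21) to $a=a_0+1/\Theta$. This gives

$$0\le-\Delta/\Theta^2+\rho^2/\Delta,$$

that is, $\rho\ge\dot\Theta/\Theta$. Since $\Theta\to\infty$, this contradicts the integrability of $\rho$ and proves the claim.

*Step 3: trapping $G$.* Let $|G|\le R$. Applying (22) to the constants $\pm(R+1)$, we find a small $\rho_0$ with $\phi\le\rho_0$ for $|c|\le R+1$. Increase $T$ so that this bound and (19) hold on $[T,\infty)$, and $\int_T^\infty\rho_0<1$.

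For $\sigma\ge T$, let $c_\sigma$ solve $\dot c=\phi$ on $[T,\infty)$ with $c_\sigma(\sigma)=G(\sigma)$. By (19) and the comparison principle, $c_\sigma\le G$ before time $\sigma$ and $c_\sigma\ge G$ after it. Together with the bound on $\int\rho_0$, this gives $|c_\sigma|<R+1$. It also shows that $c_\sigma$ is nonincreasing in $\sigma$. The limit $c_\infty$ as $\sigma\to\infty$ is a bounded solution, and

$$c_\infty\le G\le c_\sigma\quad\text{on }[\sigma,\infty).$$

Suppose that $\Delta_\sigma=c_\sigma-c_\infty$ is nonintegrable for every $\sigma$. Fix $\sigma$. For $\sigma'>\sigma$, the ratio $a=\Delta_{\sigma'}/\Delta_\sigma$ lies in $[0,1]$. By (22), it satisfies $\dot a\le2\rho$ on a half-line $[T_1,\infty)$, where $\rho$ and $T_1$ do not depend on $\sigma'$. Take $T_1$ so large that $\int_{T_1}^\infty2\rho<1/4$, and then $\sigma'$ so large that $a(T_1)<1/4$. It follows that $\Delta_{\sigma'}\le\Delta_\sigma/2$ eventually.

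Repeating this choice produces infinitely many bounded solutions with pairwise nonintegrable differences, contrary to Step 2. Hence some $\Delta_\sigma$ is integrable. With the small function $\Delta=\Delta_\sigma+t^{-2}$, we have $c_\infty\le G\le c_\infty+\Delta$ eventually.

*Step 4: the length bound.* Put $a=(G-c_\infty)/\Delta\in[0,1]$. By (19) and (22),

$$\dot a\le\rho+(\rho^2-v^2)/\Delta$$

for a small $\rho$, which we enlarge so that $\rho\ge\Delta$. The function $\theta=\Delta/\rho\in(0,1]$ is definable, so $|\dot\theta|$ is integrable. Moreover,

$$\frac{d}{dt}(\theta a)\le|\dot\theta|+2\rho-\frac{v^2}{\rho}.$$

Since $\theta a\ge0$, the function $v^2/\rho$ is integrable. So is $v\le\frac12(\rho+v^2/\rho)$. ∎
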